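# Lower Bounds for Pattern Search with Two-Stage Ranking and Selection: The Cost of Mixed Variable Optimization in Few Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mixed variable pattern search algorithm of Sriver, Chrissis and Abramson shrinks its indifference zone geometrically. With Rinott's two-stage procedure, $S$ samples therefore buy only about $\log S$ rounds of sampling. The number of samples needed to reach an $\varepsilon$-approximate first-order point in polylogarithmically many rounds is determined here, up to factors polylogarithmic in $1/\varepsilon$ and the number of categories. The setting is a Lipschitz gradient on a box of fixed dimension, normal noise, and a neighbor graph that is the product of a vertex-transitive graph, a fixed number of paths and one fixed small graph. With $n$ continuous variables, $d\ge1$ three-level categorical variables and unit variance, the answer is $3^d\varepsilon^{-\max\{4,(n+3)/2\}}$. The lower bound applies to the algorithm with Rinott's procedure, however its SEARCH step chooses candidates.

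**Key words:** pattern search, mixed variable programming, ranking and selection, sample complexity, lower bounds

## 1 Introduction

We study the number of simulation runs needed to find an approximate local solution of a stochastic design problem with continuous and discrete variables. The objective $f$ is the mean of a noisy response. The discrete variables may be categorical, so local optimality is defined through neighbors supplied by the user [2].

For such problems, Sriver, Chrissis and Abramson [15] proposed the MGPS-RS algorithm, a pattern search whose comparisons are made by ranking and selection (R&S). One of their aims was to avoid enumerating the categorical settings. Their analysis gives no rate, and it leaves a SEARCH step free for any heuristic that might speed up the method. We ask how good a finite-sample guarantee could be with the best possible SEARCH step.

The obstacle is the indifference zone, which MGPS-RS multiplies by a fixed factor after every R&S call. Under Rinott's procedure [14], which is the one implemented in [15], sample sizes then grow geometrically. A run may evaluate very many points, but it can react to what it has seen only a logarithmic number of times.

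We determine the cost of this restriction. Suppose that there are $n$ continuous variables in $[0,1]^n$, that the gradient is 1-Lipschitz, and that the noise is normal with variance $\sigma^2$. Let $m$ be the number of discrete settings, and let $V(a)$ be the largest number of them within $a$ neighbor moves of any one. Define

$$
\Phi(a,b)=\frac{V(a)\,w^n}{a+w}\left(1+\frac{\sigma^2}{\varepsilon^4(a+b)^2}\right),\qquad w=w(a,b)=1+\frac b{\sqrt{a+b}},
\tag{1}
$$

and let $\Phi$ be the supremum of $\Phi(a,b)$ over $a\ge1$ and $1\le b\le1/\varepsilon$. For fixed $n$, we prove the following.

- On every connected neighbor graph, an $\varepsilon$-approximate first-order point can be found in $O(\log^2(m/\varepsilon))$ rounds with $\Phi\cdot\operatorname{polylog}(m/\varepsilon)$ samples (Theorem 4.11).
- On the product graphs of Assumption B3, every method with $R$ rounds needs $\Omega(\Phi/R^{3+3n/2})$ samples (Theorem 4.10). These graphs cover the usual neighbors for categorical, integer and permutation variables.
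- On the same graphs, MGPS-RS with Rinott's procedure needs $\Phi/\operatorname{polylog}\Phi$ samples, however its SEARCH candidates are chosen (Theorem 4.12).

Formula (1) has a simple reading. A descent path that makes $a$ discrete moves and travels a continuous distance $b\varepsilon$ is about $(a+b)\varepsilon^2$ deep. Smoothness forces a valley of that depth to have a certain width. At that resolution, the path occupies about $a+w$ of the $V(a)w^n$ cells available to it. The last factor in (1) is the cost of inspecting one cell.

The closest earlier results concern exact function values. Brânzei and Li [4] analyzed local search in rounds on grids. For general graphs, Brânzei, Panageas and Paparas [5] gave upper bounds through separators and a lower bound of order $Rm^{1/R}-R$, which is only logarithmic once $R\ge\log m$. For continuous problems, the trapping methods of Bubeck and Mikulincer [6] and Hollender and Zampetakis [10] use about $\varepsilon^{-(n-1)/2}$ evaluations in logarithmically many rounds. Zhou et al. [17] proved that exponent optimal. Formula (1) returns it when $\sigma=0$, $n\ge1$ and the graph is fixed. The noisy answer does not follow by replicating each evaluation $\varepsilon^{-4}$ times: that gives the exponent $(n+7)/2$, whereas the correct one is $\max\{4,(n+3)/2\}$. Sequential stochastic direct search has bounds of order $\varepsilon^{-6}$ [8], but it uses polynomially many rounds.

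Our proofs borrow several ideas. Hidden descent paths are due to Aldous [1]. Dinh and Russell [7] built them from random shortest paths in vertex-transitive graphs, and Vavasis [16] embedded them in smooth functions. Revealing one piece of a function per round goes back to Nemirovski [13]. The algorithm combines separators [11] and trapping [6, 10] with a distance penalty in the manner of Ekeland [9]. What is new is the matching pair of bounds (1), which accounts jointly for noise, smoothness and neighbor structure, and its consequence for MGPS-RS.

Section 2 gives definitions, and Section 3 describes the algorithm that attains the bound. Section 4 contains the proofs. Section 5 evaluates the bound on standard domains, and Section 6 concludes.

## 2 Background

### 2.1 Mixed Variables

Let $G$ be a connected undirected graph whose $m\ge2$ vertices, called *categories*, form the set $\Theta^d$. The domain is $\Theta=[0,1]^n\times\Theta^d$, where $n\ge0$. The neighbor set $\mathcal N(x)$ of $x=(x^c,x^d)$ consists of $x$ and the points $(x^c,z)$ with $z$ adjacent to $x^d$. Thus $V(a)$ is the largest size of a ball of radius $a$ in $G$. We write $\operatorname{dist}$ for graph distance and extend it to $\Theta$ by

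$$\operatorname{dist}(x,x')=\max\{\|x^c-x'^c\|_\infty,\ \operatorname{dist}(x^d,x'^d)\}.$$

Norms without a subscript are Euclidean. The next definition adds tolerances to the three first-order conditions of [15, Definition 2.2].

**Definition 2.1** *Let $0<\varepsilon<1$. A point $x$ is* $\varepsilon$-stationary *if $(v-x^c)^T\nabla^cf(x)\ge-\varepsilon^2$ for every feasible $v$ with $\|v-x^c\|\le\varepsilon$. It is a* solution *if*

1. *$x$ is $\varepsilon$-stationary;*
2. *$f(x)\le f(x')+\varepsilon^2$ for every $x'\in\mathcal N(x)$;*
3. *every $x'\in\mathcal N(x)$ with $f(x')\le f(x)+\varepsilon^2/4$ is $\varepsilon$-stationary.*

*It is a* weak solution *if Conditions 1 and 2 hold.*

At distance at least $\varepsilon$ from the boundary, Condition 1 says that $\|\nabla^cf(x)\|\le\varepsilon$. Our lower bounds hold for weak solutions, and our algorithm finds solutions.

### 2.2 Pattern Search with Ranking and Selection

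Each SEARCH, POLL or EXTENDED POLL step of MGPS-RS passes finite candidate sets to an R&S procedure. Call number $r$ has significance level and indifference zone

$$\alpha_r=\alpha_0\rho_\alpha^r,\qquad\delta_r=\delta_0\rho_\delta^r,\qquad\rho_\alpha,\rho_\delta\in(0,1).\tag{2}$$

Rinott's procedure first draws $n_0\ge2$ responses at each candidate and computes their sample variance $\hat\sigma^2$. In a second stage it raises that candidate's sample size to

$$\max\{n_0,\lceil g_r^2\hat\sigma^2/\delta_r^2\rceil\},\tag{3}$$

where $g_r$ is Rinott's constant.

We need one fact about this constant: there is $g_*>0$, depending only on $n_0$, such that $g_r\ge g_*$ whenever $\alpha_r\le1/4$. Indeed, $g_r$ is defined by equating an integral to $1-\alpha_r$ [15, Section 5.1]. That integral is largest for two candidates, in which case it increases continuously from $1/2$ as the constant increases from zero.

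We allow the candidate sets to depend in any way on earlier responses and on auxiliary randomness. As in [15, Figure 2], all responses are drawn within R&S calls. A call with only one candidate draws none.

### 2.3 Sampling in Rounds

An *$(R,S)$-method* works in at most $R\ge1$ rounds. In each round it chooses a list of points, with repetitions allowed, and receives one response for each entry. The list may depend on earlier rounds and on auxiliary randomness. The lists have total length at most $S$. At the end the method returns a point of $\Theta$.

It is convenient to rescale. Put

$$s=1/\varepsilon,\qquad\tilde\sigma=\sigma/\varepsilon^2,\qquad\Lambda=\log_2(4ms),$$

and replace $f(y,z)$ by $\varepsilon^{-2}f(\varepsilon y,z)$. The box becomes $[0,s]^n$, the noise has standard deviation $\tilde\sigma$, and the Lipschitz constant of the gradient is unchanged. Definition 2.1 then applies with $\varepsilon$ replaced by 1. We use these units unless we say otherwise.

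## 3 The TRAP Algorithm

The algorithm maintains an incumbent $x$ and a penalized objective $g$, which is $f$ plus a known function. A point $x'$ is *dead* if $g(x')>g(x)$, and *live* otherwise. The aim is to surround the incumbent by ever smaller walls of dead points. A wall far from the incumbent needs only rough estimates, and this is the source of the savings.

Fix a failure probability $\alpha\in(0,1)$ and put $\kappa=1/(8\Lambda^2)$. The procedure in Figure 1 takes one round.

> **Procedure SWEEP$(W,r)$**
>
> *Inputs:* a finite union $W$ of sets of the form (box) $\times\{z\}$, and a radius $r\ge1$. Put $\eta=\kappa r/8$ and $h=\kappa\sqrt r/(8(n+1))$.
>
> *Step 1:* On each box, lay the coarsest evenly spaced grid that contains its corners and has spacing at most $h$. Let $M$ be the total number of grid points, plus one. Estimate $g$ at each grid point and at $x$ from the mean of $\max\{1,\lceil2\tilde\sigma^2\eta^{-2}\ln(2M\Lambda^2/\alpha)\rceil\}$ responses.
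>
> *Step 2:* If the lowest estimate is at least $2\eta$ below the estimate at $x$, move $x$ to a point that attains it.
>
> *Step 3:* Replace $g$ by $g+\kappa\operatorname{dist}(x,\cdot)$.

Figure 1: One Round of Sampling.

Walls in the discrete variables come from the standard ball-growing argument [3].

**Lemma 3.1** *Let $C\subset\Theta^d$ and $a\ge32$. There is a set $U\subset C$ with $|U|\le32\Lambda|C|/a$ such that every component of the subgraph induced on $C\setminus U$ has diameter at most $a/8$.*

**Proof.** Let $t=\lfloor a/16\rfloor\ge a/32$. If $t\le\log_2m$, take $U=C$. Otherwise choose a vertex of $C$, and let $O_i$ be the ball of radius $i$ about it in the subgraph induced on $C$. Since $|O_t|\le m$, some $i<t$ satisfies

$$|O_{i+1}|\le m^{1/t}|O_i|\le\left(1+\frac{\log_2m}t\right)|O_i|.$$

Put $O_{i+1}\setminus O_i$ into $U$, delete $O_{i+1}$, and repeat on what remains. The chosen sets $O_i$ are the components of $C\setminus U$, and summing over them bounds $|U|$. ∎

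The full method is given in Figure 2. Its current region is $\Omega=B\times C$, where $B$ is a box with sides at most $b$, and $C$ has diameter at most $a$ in $G$.

> **TRAP Algorithm**
>
> *Initialization:* Choose any $x\in\Theta$. Set $g=f$, $B=[0,s]^n$, $C=\Theta^d$, $a=m$ and $b=s$. If $n=0$, set $b=1$ instead.
>
> 1. DISCRETE CUT. If $a\le32\sqrt b$, go to Step 2. Otherwise choose $U$ by Lemma 3.1. Put $r_j=2^ja/16$, and let $J\ge0$ be least with $2r_J\ge b$.
>
>    (a) For $j=J,\dots,0$, call SWEEP$(W_j,r_j)$, where $W_j=\{y\in B:\|y-x^c\|_\infty\le2r_j\}\times U$ and $x$ is the current incumbent.
>
>    (b) Replace $C$ by the union of $\{z\in U:\operatorname{dist}(z,x^d)<a/16\}$ and those components of $C\setminus U$ that have a vertex at distance less than $a/16+1$ from $x^d$. Halve $a$ and repeat Step 1.
>
> 2. CONTINUOUS CUT. If $b<16$, go to Step 3. Otherwise consider the slabs $\{y:jb/8\le y_i\le jb/8+1\}$, for $1\le i\le n$ and $j\in\mathbb Z$.
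>
>    (a) Call SWEEP$(W,b/16)$, where $W$ consists of the points of $\Omega$ whose continuous part lies in a slab.
>
>    (b) In each coordinate $i$, take the nearest slab on each side of $x_i^c$ among those at distance at least $b/16$ from it. Intersect $B$ with the closed region between these two slabs. Halve $b$ and return to Step 1.
>
> 3. FINAL step. Call SWEEP$(\Omega,1)$ and return $x$.

Figure 2: The TRAP Algorithm.

There are at most $\log_2m$ discrete cuts, each with at most $1+\log_2s$ sweeps, and at most $\log_2s$ continuous cuts. Hence there are at most $\Lambda^2$ sweeps in all. In particular, the penalty $g-f$ is always $1/8$-Lipschitz with respect to $\operatorname{dist}$.

## 4 Proof of the Bounds

We use the following assumptions.

**B1:** The objective belongs to the class $\mathcal F$ of functions whose gradient $\nabla^cf(\cdot,z)$ is 1-Lipschitz for each category $z$.

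**B2:** Each response equals $f(x)$ plus an independent normal error with mean zero and variance $\sigma^2$ in the original units.

**B3:** The graph $G$ is the Cartesian product of a connected vertex-transitive graph, $k\ge0$ paths, and a connected graph $F$ with $q$ vertices. If $n\ge1$, then $q\ge3$.

Assumption B3 is needed only for the lower bounds. In a Cartesian product, a move changes one factor at a time. Any number of categorical variables whose levels can be exchanged freely give a vertex-transitive graph, and so do permutations under swaps. A path represents a bounded integer variable. The factor $F$ may be one three-level variable or two binary ones. A single vertex counts as vertex-transitive.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $n$, $k$ and $q$. In the upper bound they depend only on $n$.

### 4.1 Controlling the Information per Round

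**Definition 4.1** *A* $(T,p,A)$-chain *consists of random elements $Z_1,\dots,Z_T$, functions $f_1,\dots,f_T\in\mathcal F$ and sets $E_1,\dots,E_T\subset\Theta$, where $f_j$ and $E_j$ are determined by $Z_1,\dots,Z_j$, such that*

1. *$f_j=f_{j-1}$ outside $E_j$ for $j\ge2$, and $|f_i-f_j|\le A$ everywhere for all $i,j$;*
2. *$\Pr(x\in E_j\mid Z_1,\dots,Z_{j-2})\le p$ for every $x\in\Theta$ and $j\ge2$;*
3. *every weak solution of $f_T$ lies in $E_T$.*

Call a method *reliable* if, for every $f\in\mathcal F$, it returns a weak solution with probability at least $2/3$.

**Lemma 4.2** *Let $T=R+2$. If a $(T,p,A)$-chain exists with $p\le1/6$, then every reliable $(R,S)$-method satisfies*

$$S\ge\frac1{3Tp}\left(1+\frac{\tilde\sigma^2}{A^2}\right).$$

**Proof.** We compare two experiments. In the real one, all responses have mean $f_T$. In the auxiliary one, the responses of round $t$ have mean $f_t$.

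In the auxiliary experiment, the list of round $t$ is a function of $Z_1,\dots,Z_{t-1}$ and of randomness independent of the chain. Given that list, each entry lies in $E_j$ with probability at most $p$, for each $j>t$. Let $N$ count the entries, over all rounds $t$, at which $f_t\ne f_T$. It follows that $\mathbb EN\le STp$. The returned point depends on the chain only through $Z_1,\dots,Z_{T-2}$, so it lies in $E_T$ with probability at most $1/6$.

In the real experiment, the returned point lies in $E_T$ with probability at least $2/3$. The two joint laws of the chain and the run therefore have total variation distance at least $1/2$.

If both experiments use the same errors and the same auxiliary randomness, they coincide when $N=0$. Hence $STp\ge1/2$. If $\tilde\sigma>0$, the chain rule bounds the relative entropy of the auxiliary law with respect to the real law by $A^2\,\mathbb EN/(2\tilde\sigma^2)$. By Pinsker's inequality this entropy is at least $1/2$, so $STp\ge\tilde\sigma^2/A^2$. The two inequalities give the claim. ∎

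**Lemma 4.3** *Every reliable $(R,S)$-method satisfies $S\ge(1+\tilde\sigma^2)/10$.*

**Proof.** Take adjacent categories $z$ and $z'$. The functions $2\operatorname{dist}(x^d,z)$ and $2\operatorname{dist}(x^d,z')$ differ by at most 2 and have no weak solution in common. The laws of the two runs are therefore at total variation distance at least $1/3$. This forces $S\ge1$. The relative entropy is at most $2S/\tilde\sigma^2$, so Pinsker's inequality also gives $S\ge\tilde\sigma^2/9$. ∎

### 4.2 Hard Objective Functions

Fix $a\ge1$, $1\le b\le s$ and $T\ge3$. Write $G$ as the product of $G_0$ and $F$, where $G_0$ comprises the other factors in B3.

**Lemma 4.4** *There are random elements $Y_1,\dots,Y_T$ and simple paths $\pi_j$ in $G_0$, with $\pi_j$ determined by $Y_j$, that have the following properties. Each path has at most $a$ edges. The first starts at a fixed vertex $v_0$, and each later one starts where the previous one ends. For $j\ge2$ and every vertex $v$,*

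$$\Pr(\pi_j\text{ starts at }v\mid Y_1,\dots,Y_{j-2})\lesssim\frac1{V(a)},\qquad\Pr(v\in\pi_j\mid Y_1,\dots,Y_{j-2})\lesssim\frac a{V(a)}.$$

**Proof.** Replace each path factor on $\ell\ge2$ vertices by a cycle on $2\ell$ vertices. The resulting graph $\tilde G$ is vertex-transitive. Folding each cycle by $i\mapsto\min\{i,2\ell+1-i\}$ maps $\tilde G$ onto $G_0$. This map has at most $2^k$ preimages per vertex, sends adjacent vertices to adjacent or equal ones, and sends balls onto balls. The balls of radius $a$ in $\tilde G$ therefore have a common size $\tilde V\ge V(a)/q$.

From the current vertex of $\tilde G$, choose a target uniformly in its ball of radius $a$. Then choose a shortest path to the target uniformly, and move there. Let $Y_j$ be the $j$th path so chosen. Given $Y_1,\dots,Y_{j-2}$, the start of $Y_j$ is uniform on a ball, so it equals any given vertex with probability at most $1/\tilde V$.

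Let $K(v',v)$ be the probability that a path started at $v'$ contains $v$. The row sums of $K$ are at most $a+1$. Since $K$ is invariant under automorphisms, its column sums are all equal, and hence they too are at most $a+1$. Thus $Y_j$ contains a given vertex with conditional probability at most $(a+1)/\tilde V$.

To obtain $\pi_j$, fold $Y_j$ and erase its loops. ∎

The first chain ignores the continuous variables.

**Lemma 4.5** *There is a $(T,p,4Ta)$-chain with $p\lesssim a/V(a)$.*

**Proof.** Fix a vertex of $F$, and regard $\pi_1,\dots,\pi_T$ as one walk $z_0,z_1,\dots$ in $G$. If the first $j$ paths visit $z$, let $f_j(y,z)=-2i$, where $i$ is the index of their last visit to $z$. Otherwise let $f_j(y,z)=2\operatorname{dist}(z,z_0)$. Put $Z_j=Y_j$ and $E_j=[0,s]^n\times\pi_j$.

Properties 1 and 2 of Definition 4.1 follow from the construction and Lemma 4.4. Under $f_T$, a category off the walk has a neighbor closer to $z_0$ whose value is lower by at least 2. A category on the walk, other than the final one, has such a neighbor in the successor of its last visit. This proves Property 3. ∎

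The second chain also hides the path in the continuous variables. Let $n\ge1$, and set

$$H=20(n+3)T(a+b),\qquad h_0=9\sqrt H,\qquad u=\frac b{2T+3},\qquad\omega=\frac u{h_0}.\tag{4}$$

For the rest of this subsection, assume that $\omega\ge3$. Let $Q=[0,b]^n$ and

$$Q_j=[(2j+1)u,(2j+2)u]\times[u,2u]^{n-1},\qquad0\le j\le T.$$

Fix $y_0\in Q_0$. For $j\ge1$, draw $y_j$ uniformly from $Q_j$, independently of everything else. Put $Z_j=(Y_j,y_j)$.

Label three vertices of $F$ as $0,1,2$ so that 1 is adjacent to both 0 and 2. The category $z_0=(v_0,0)$ is called *home*. Give each category the *background level* $\beta(z)=6\operatorname{dist}(z,z_0)$. Let $\ell_j=1$ for odd $j$ and $\ell_j=2$ for even $j$.

A *well* is specified by a category, a directed segment and an entry level. If $\pi_j=(v^0,\dots,v^t)$, then *stage* $j$ consists of the following wells, in order:

- one in category $(v^0,\ell_j)$, with the segment from $y_{j-1}$ to $y_j$;
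- one in each category $(v^i,\ell_j)$, $1\le i\le t$, with the one-point segment $\{y_j\}$.

List the wells of stages $1,\dots,T$ in order. Consecutive wells lie in adjacent categories, and each segment starts where the previous one ends. The first well lies in a category adjacent to home, and no well lies in home.

The first well has entry level $-2H$. If a well has entry level $\mu$ and a segment of length $\lambda$, the next well has entry level $\mu-2\lambda-2$. There are at most $2Ta$ wells, and their total length is at most $T(n+3)u\le(n+3)b/2$. Their categories are within distance $Ta+2$ of home. Every well therefore satisfies

$$-3H\le\mu-2\lambda\le\mu\le-2H,\qquad0\le\beta\le H,\tag{5}$$

where $\beta$ is the background level of its category.

Parametrize the segment of a well by arc length as $\gamma(t)$. Define its *profile* $\varphi$ and its *depth* $D$ by

$$\varphi(y)=\min_{0\le t\le\lambda}\left\{\mu-2t+\frac{\|y-\gamma(t)\|^2}{16}\right\},\qquad D(y)=\psi(\beta-\varphi(y)),$$

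where

$$\psi(t)=\begin{cases}0,&t\le-H,\\(t+H)^2/(4H),&|t|\le H,\\t,&t\ge H.\end{cases}$$

The *core* of the well is the set $\{\varphi\le\beta-H\}$. There $\beta-D=\varphi$ and $\nabla D=-\nabla\varphi$. Since $\psi(t)\ge t$, we have $\beta-D\le\varphi$ everywhere.

**Lemma 4.6** *Every well has the following properties.*

*(a) $0\le D\le4H$, the support of $D$ lies within distance $h_0$ of the segment, and $\nabla D$ is $3/4$-Lipschitz.*

*(b) Outside the core, $D\le4\|\nabla D\|^2$.*

*(c) If $\|\nabla\varphi(y)\|<2$, then $\varphi(y)=\mu-2\lambda+\|y-\gamma(\lambda)\|^2/16$.*

**Proof.** The profile is the Moreau envelope of a closed convex function, namely the one that is affine on the segment and infinite elsewhere. By [12], $\nabla\varphi$ is $1/8$-Lipschitz and equals $(y-\gamma(t^*))/8$, where $t^*$ is the minimizer. Thus $\varphi=\mu-2t^*+4\|\nabla\varphi\|^2$, and (5) gives

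$$\frac{\varphi+2H}4\le\|\nabla\varphi\|^2\le\frac{\varphi+3H}4.\tag{6}$$

(a) We have $\beta-\varphi\le4H$, so $D\le4H$. On the support of $D$ we have $\varphi\le2H$. There $\|\nabla\varphi\|^2\le5H/4$, and so $\|y-\gamma(t^*)\|^2\le80H<h_0^2$. The gradient of $D$ is locally Lipschitz, and almost everywhere

$$\|\nabla^2D\|\le\frac18+\frac1{2H}\cdot\frac{5H}4=\frac34.$$

(b) Outside the core, $\varphi\ge-H$, so $\|\nabla\varphi\|^2\ge H/4$ by (6). Also $\psi'(t)^2=\psi(t)/H$ for $t\le H$. Hence $\|\nabla D\|^2\ge D/4$.

(c) If $t^*<\lambda$, the derivative in $t$ at $t^*$ is nonnegative. This says that $-2-\gamma'(t^*)^T\nabla\varphi(y)\ge0$, so $\|\nabla\varphi(y)\|\ge2$. ∎

Two wells in the same category belong to different stages of the same parity. Their segments are then separated by at least $u\ge3h_0$ in the first coordinate, so their supports are disjoint. Every support lies in $Q$, at distance at least $2h_0$ from its boundary.

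Let $\chi(t)=t^2/16$ for $0\le t\le16$, and $\chi(t)=2t-16$ for $t\ge16$. Write $d_Q(y)$ for the Euclidean distance from $y$ to $Q$. Define

$$
f_j(y,z)=\begin{cases}-2H+2+\chi(\|y-y_0\|),&z=z_0,\\[2pt]\beta(z)+\chi(d_Q(y))-\sum D(y),&z\ne z_0,\end{cases}
$$

where the sum runs over the wells of stages $1,\dots,j$ in category $z$. Let $E_j$ be the union of the supports of the wells of stage $j$, each taken in its own category.

**Lemma 4.7** *If $n\ge1$ and $\omega\ge3$, these objects form a $(T,p,4H)$-chain with*

$$p\lesssim\frac{a+\omega}{V(a)\,\omega^n}.$$

**Proof.** The terms involving $\chi$ have $1/8$-Lipschitz gradients. Lemma 4.6(a) and the disjointness of the supports therefore give $f_j\in\mathcal F$ and Property 1.

For Property 2, fix $(y,z)$ and $j\ge2$, and condition on $Z_1,\dots,Z_{j-2}$. The points $y_{j-1}$ and $y_j$ remain uniform, independent of each other, and independent of the paths. Each fixed convex combination of them has density at most $(2/u)^n$. There are $O(\omega)$ fixed combinations such that every point of the segment is within $h_0$ of one of them. Hence $y$ is within $h_0$ of the segment with probability $\lesssim\omega^{1-n}$. It is within $h_0$ of $y_j$ with probability $\lesssim\omega^{-n}$.

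By Lemma 4.4, the first well of stage $j$ thus covers $(y,z)$ with probability $\lesssim\omega^{1-n}/V(a)$. One of the other wells of the stage does so with probability $\lesssim a\omega^{-n}/V(a)$.

For Property 3, let $x=(y,z)$ be a weak solution of $f=f_T$.

Suppose first that $z=z_0$. A unit step toward $y_0$ violates Condition 1 if $\|y-y_0\|>8$, so $\|y-y_0\|\le8$ and $y\in Q$. In the category of the first well, the value at $y$ is at most $-2H+\|y-y_0\|^2/16=f(x)-2$. This violates Condition 2.

Hence $z\ne z_0$. A unit step toward $Q$ shows in the same way that $d_Q(y)\le8$. If $y$ lies in the support of a well in category $z$, then the unit ball about $y$ lies in $Q$, and Condition 1 gives $\|\nabla D(y)\|\le1$.

Suppose that $y$ lies in no core in category $z$. By Lemma 4.6(b),

$$f(x)\ge\beta(z)+\chi(d_Q(y))-4.$$

Let $z'$ be a neighbor of $z$ that is closer to home. If $z'\ne z_0$, then

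$$f(y,z')\le\beta(z)-6+\chi(d_Q(y))\le f(x)-2.$$

If $z'=z_0$, then

$$f(y,z')\le-2H+2+2(\sqrt n\,b+8)\le0\le f(x)-2.$$

In both cases Condition 2 fails.

So $y$ lies in the core of a well in category $z$. By Lemma 4.6(c), $f(x)=\mu-2\lambda+\|y-\gamma(\lambda)\|^2/16$. If another well follows, it starts at $\gamma(\lambda)$ with entry level $\mu-2\lambda-2$. Its profile at $y$ is then at most $f(x)-2$, which again violates Condition 2. The well is therefore the last one, and $x\in E_T$. ∎

### 4.3 Behavior of the Trap

In this subsection, suppose that every estimate made by TRAP is accurate to within the $\eta$ of its sweep.

**Lemma 4.8** *Dead points remain dead during SWEEP$(W,r)$. Afterward,*

$$g(x')\ge g(x)-5\eta+\kappa\operatorname{dist}(x,x')\qquad\text{for all }x'\in W.$$

*In particular, every point of $W$ at distance at least $r$ from the new incumbent is dead.*

**Proof.** Step 2 cannot increase $g(x)$. The term added in Step 3 is nonnegative and vanishes at $x$. So dead points remain dead.

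Let $x'\in W$. It is a convex combination of the vertices of its grid cell, so one such vertex $v$ satisfies $(v^c-x'^c)^T\nabla^cf(x')\le0$. By B1 and the Lipschitz bound on the penalty, before Step 3 we have

$$g(v)\le g(x')+nh^2/2+h/8\le g(x')+\eta.$$

After Step 2, $g(x)\le g(v)+4\eta$, whether or not a move was made. Step 3 now gives the stated inequality. The last claim holds because $\kappa r=8\eta$. ∎

**Lemma 4.9** *After each cut, $x\in\Omega$, the sides of $B$ are at most $b$, and $C$ has diameter at most $a$. These three facts do not require accurate estimates. Moreover, every point outside $\Omega$ within distance 1 of $\Omega$ is dead.*

**Proof.** All claims hold initially. Sweeps move $x$ only within $\Omega$, and both cuts retain $x$. By Lemma 4.8, the last claim needs to be checked only for points of the old region.

Consider a continuous cut. In each coordinate the two chosen slabs are within $3b/16$ of $x_i^c$, so the new sides are at most $3b/8$. A discarded point within distance 1 of the new region lies in a chosen slab. It therefore belongs to $W$ and is at distance at least $b/16$ from $x$, so it is dead.

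Consider a discrete cut. Every retained category is within $a/16+1+a/8\le a/4$ of $x^d$, so the new diameter is at most $a/2$. We have $W_J=B\times U$. If all live points of $B\times U$ lie in $W_j$, then after the sweep they are at distance less than $r_j$ from $x$. For $j\ge1$ this places them in $W_{j-1}$. After the last sweep, they are all at distance less than $a/16$ from $x$.

Now let $z$ be a discarded category adjacent to a retained one. If $z\notin U$, then either $z$ shares a component with that neighbor, or the neighbor lies in $U$ and $\operatorname{dist}(z,x^d)<a/16+1$. In both cases $z$ would have been retained. Thus $z\in U$ and $\operatorname{dist}(z,x^d)\ge a/16$, so all of $B\times\{z\}$ is dead. ∎

### 4.4 Main Results

**Theorem 4.10** *Under B1–B3, every reliable $(R,S)$-method satisfies $S\gtrsim\Phi/R^{3+3n/2}$.*

**Proof.** Fix $a$ and $b$, and let $T=R+2$. By (4), $\omega\asymp T^{-3/2}(w-1)$ and $\omega\le w-1$.

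If $n\ge1$ and $\omega\ge3$, then $\omega\asymp T^{-3/2}w$, and we use Lemma 4.7. Otherwise $w^n\lesssim T^{3n/2}$, and we use Lemma 4.5. In either case we obtain a chain with

$$p=c_1T^{3n/2}\frac{a+w}{V(a)w^n},\qquad A=c_1T(a+b),$$

where $c_1$ depends only on $n$, $k$ and $q$.

If $p\le1/6$, Lemma 4.2 gives $S\gtrsim T^{-3-3n/2}\Phi(a,b)$. If $p>1/6$, then $\Phi(a,b)\lesssim T^{3n/2}(1+\tilde\sigma^2)$, and Lemma 4.3 gives the same conclusion. Take the supremum over $a$ and $b$. ∎

**Theorem 4.11** *Under B1 and B2, with $\sigma$ known and $G$ any connected graph, TRAP uses at most $\Lambda^2$ rounds and $\lesssim\Lambda^{2n+8}\ln(2/\alpha)\,\Phi$ samples. It returns a solution with probability at least $1-\alpha$.*

**Proof.** By the normal tail bound and a union bound, all estimates are accurate with probability at least $1-\alpha$. Assume that they are, and let $x'$ be within distance 1 of the returned point $x$.

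If $x'\notin\Omega$, it is dead by Lemmas 4.8 and 4.9. If $x'\in\Omega$, the final sweep gives $g(x')\ge g(x)-5/64$. Removing the penalty costs at most $1/8$, so

$$f(x')\ge f(x)-\tfrac14\qquad\text{whenever }\operatorname{dist}(x,x')\le1.\tag{7}$$

This gives Condition 2. Now let $x'\in\mathcal N(x)$ satisfy $f(x')\le f(x)+1/4$, and let $v$ be feasible with $\|v-x'^c\|\le1$. By (7) and B1,

$$f(x')-\tfrac12\le f(v,x'^d)\le f(x')+(v-x'^c)^T\nabla^cf(x')+\tfrac12.$$

This proves Condition 3, and the case $x'=x$ proves Condition 1.

It remains to count samples. Since $\ln M\lesssim\Lambda$, a sweep of radius $r$ draws

$$\lesssim\Lambda^5\ln(2/\alpha)\,(1+\tilde\sigma^2/r^2)$$

responses per point. We claim that every sweep satisfies

$$M(1+\tilde\sigma^2/r^2)\lesssim\Lambda^{2n+1}\Phi.\tag{8}$$

The incumbent contributes at most $1+\tilde\sigma^2\lesssim\Phi(1,1)$ to the left side. For the grid points, note that $|C|\le V(a)$, and that a side of length $\ell$ carries at most $2+\ell/h$ grid coordinates.

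In a discrete cut, the swept box has sides at most $b'=\min\{b,4r\}\ge1$, and $r\ge(a+b')/20$. The number of grid points is therefore

$$\lesssim\Lambda^{2n+1}\,V(a)\,w(a,b')^n/a.$$

Since $w(a,b')\le1+\sqrt b\le a$, comparison with $\Phi(a,b')$ gives (8).

In a continuous cut, $a\le32\sqrt b$. Hence $a+b\asymp r$ and $w\asymp a+w\asymp\sqrt b$. At most $10n$ slabs meet $B$, so there are $\lesssim\Lambda^{2n}V(a)b^{(n-1)/2}$ grid points. Comparison with $\Phi(a,b)$ gives (8).

In the final sweep, $a<128$ and $b<16$. There are $\lesssim\Lambda^{2n}V(a)$ grid points, while $\Phi(a,b)\asymp V(a)(1+\tilde\sigma^2)$. This again gives (8).

Summing over at most $\Lambda^2$ sweeps completes the proof. ∎

Thus, under B1–B3, if $R$ lies between $\Lambda^2$ and any fixed power of $\Lambda$, the least budget of a reliable method is $\Phi$ up to a power of $\Lambda$. We now apply the lower bound to pattern search.

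**Theorem 4.12** *Assume B1–B3 with $\sigma>0$. Run MGPS-RS with schedule (2), Rinott's procedure, and any rule for choosing candidate sets as in Section 2.2. Stop it when it has drawn $S$ responses, and return a point by any rule. If that point is a weak solution with probability at least $3/4$ for every $f\in\mathcal F$, then*

$$S\ge\frac{c\,\Phi}{\ln^{3+3n/2}(2+\Phi)}.$$

*The constant $c>0$ depends only on $n,k,q,\sigma,n_0,\alpha_0,\delta_0,\rho_\alpha$ and $\rho_\delta$.*

**Proof.** We work in the original units and count only calls with at least two candidates. The $j$th such call has index $r\ge j-1$.

Given the past, the first-stage variance of its first candidate has the law of $\sigma^2\chi^2_{n_0-1}/(n_0-1)$. Choose $\theta>0$, depending only on $n_0$, so that this variance is below $\theta\sigma^2$ with probability at most $1/12$. By (2), there is $j=O(\ln(2+S))$ such that

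$$\alpha_{j-1}\le\tfrac14,\qquad g_*^2\theta\sigma^2/\delta_{j-1}^2>S.$$

By (3), the run completes its $j$th call with probability at most $1/12$.

Each call takes at most two rounds. Cutting the run off after $j$ calls therefore yields a $(2j,S)$-method that succeeds with probability at least $3/4-1/12=2/3$. Theorem 4.10 gives $S\ln^{3+3n/2}(2+S)\ge c\,\Phi$. This implies the claim when $S\le\Phi$, and the claim is trivial otherwise. ∎

The analysis in [15] also assumes unequal variances and the absence of ties. Neither assumption removes the lower bound. Its proofs remain valid for any fixed variance function with values in $[\sigma^2,2\sigma^2]$. The arguments that locate weak solutions in Lemmas 4.3, 4.5 and 4.7 also remain valid when the tolerance 1 is raised to $1.1$. We may therefore add a sufficiently small random linear function, with a random intercept for each category. With probability one, this removes all ties on the countable set of mesh points.

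## 5 Computational Issues

### 5.1 Sample Sizes on Standard Domains

**Corollary 5.1** *Assume B1 and B2 with $\sigma=1$, and fix $n,k\ge0$. Suppose that there are $n$ continuous variables, $k$ integer variables with values $1,\dots,\lceil1/\varepsilon\rceil$, and $d\ge1$ categorical variables with three levels each. A neighbor changes one integer variable by one, or changes one categorical variable. Then, up to factors polynomial in $d$,*

$$\Phi=3^d\varepsilon^{-\nu},\qquad\nu=\begin{cases}\max\{4,\ (n+3)/2\},&k=0,\\\max\{4,\ k+n/2+1\},&k\ge1.\end{cases}$$

*Up to factors polynomial in $d$ and $\log(2/\varepsilon)$, this many samples are sufficient for TRAP at fixed confidence, and necessary for MGPS-RS under the conditions of Theorem 4.12.*

**Proof.** Assumption B3 holds with one categorical variable as $F$, and $\Lambda\asymp d+\log(2/\varepsilon)$. We have

$$V(a)\lesssim3^d\min\{a,s\}^k,\qquad V(a+d)\gtrsim3^da^k\quad\text{for }1\le a\le s.$$

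The ratio $\Phi(a,b)/V(a)$ decreases in $a$. Replacing $a$ by $a+d$ lowers it by a factor of at most $(d+1)^{3+n/2}$. Since $\tilde\sigma=s^2$, it follows that, up to a polynomial in $d$,

$$\Phi=3^ds^4\sup_{1\le a,b\le s}\frac{a^kw^n}{(a+w)(a+b)^2}.$$

Put $\ell=\max\{a,b\}$, so that $w\le2\sqrt\ell$.

- If $k\ge1$, the fraction is $\lesssim\ell^{k+n/2-3}$, and it has this order at $a=b=\ell$.
- If $k=0$ and $n\ge1$, it is $\lesssim\ell^{(n-5)/2}$, and it has this order at $a=1$, $b=\ell$.
- If $k=n=0$, its supremum has order 1.

Taking $\ell=1$ or $\ell=s$ gives $\nu$. The last assertion follows from Theorems 4.11 and 4.12. ∎

The factor $3^d$ is the number of categorical settings. In the worst case, no choice of SEARCH candidates improves on enumeration of these settings by more than a factor polynomial in $d$ and $\log(2/\varepsilon)$.

### 5.2 The Role of the Schedule

The functions behind Corollary 5.1 are easy once the limit on rounds is removed. The lower bound uses only $a\le d+s$ and $b\le s$. By the constructions in Section 4, these functions satisfy $\max f-\min f\lesssim R(d+s)$ in rescaled units. For budgets $S\le\Phi$, the proof of Theorem 4.12 has $R=O(d+\log(2/\varepsilon))$.

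Consider polling at fixed accuracy. Estimate $f$ to within $1/64$ at the incumbent and on a grid of spacing at most $1/(8(n+1))$ that covers all points within distance 1 of it. Move to the best grid point if the estimated gain is at least $3/64$, and stop otherwise.

When the estimates are accurate, each move lowers $f$ by at least $1/64$. At termination, the grid argument of Lemma 4.8 gives (7), so the result is a solution. There are $O(R(d+s))$ polls of $O(d)$ points each, and each estimate costs $\varepsilon^{-4}$ responses times a logarithmic factor. The total is

$$\varepsilon^{-5}\cdot\operatorname{poly}(d,\log(2/\varepsilon)).$$

On this family, the exponential dependence on $d$ is therefore caused by combining (2) with (3).

We do not propose TRAP as a practical method. Its constants grow at least exponentially with $n$, and it is not an instance of MGPS-RS. Its purpose is to show that (1) is the correct bound for methods with few rounds.

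## 6 Conclusion

Under B1–B3, the sample cost of mixed variable local optimization in polylogarithmically many rounds is given by (1), up to polylogarithmic factors. A geometric indifference zone combined with Rinott's procedure confines MGPS-RS to few rounds. No choice of SEARCH candidates can then give it a guarantee better than (1) by more than such factors.

Theorem 4.12 does not cover fully sequential R&S procedures, SEARCH steps that run simulations outside the R&S calls, or schedules that can hold the indifference zone fixed for many calls. Section 5.2 shows that holding the accuracy fixed can reduce the dependence on the number of categorical variables from exponential to polynomial on the same problems.
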